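# How Far from Necessary Are Circuit Cover Conditions for Monostationarity in Dual Phosphorylation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether the dual phosphorylation network can have several steady states depends on the sign of a polynomial with symbolic coefficients. Each circuit cover of this polynomial yields an inequality that is sufficient for monostationarity, and Cai, Himmelmann and Ostermann compared these inequalities by sampling. We ask by what factor a monostationary parameter can violate them. For each of the 16 pure covers the factor is unbounded. We construct a weighted cover with factor 3/2 and prove that no cover achieves 1.49. One formula therefore certifies both monostationarity and multistationarity. For the best choice of $s$ covers, the excess of the factor over 1 and the volume of missed parameters both have order $s^{-2/3}$, so no finite list of covers describes the region of monostationarity. If the weights may depend on the parameters, exactly seven of the 21 circuits are needed. For arbitrary supports with one negative term, we find the optimal cover for independent coefficients and the rate in $s$ for every semialgebraic family of coefficients.

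## 1 Introduction

A chemical reaction network with several positive steady states can act as a switch. Under mass-action kinetics, one would like to read off from the reaction rate constants whether this is possible. The standard test case is the dual phosphorylation network. Conradi and Mincheva [2] settled part of its parameter space. Feliu, Kaihnsa, de Wolff and Yürük [3] reduced the remaining part to the nonnegativity of a bivariate polynomial with a hexagonal Newton polytope and one negative coefficient. They also parametrized the boundary of the region of multistationarity.

Explicit inequalities in the rate constants come from *sums of nonnegative circuit polynomials* (SONC), introduced by Iliman and de Wolff [5]; see also [6, 7]. One distributes the positive terms among simplices that contain the exponent of the negative term. This distribution is a *circuit cover*, and it certifies nonnegativity when the negative coefficient is at most a sum of circuit numbers in absolute value. One cover was used in [3], and the method was extended to $n$ sites in [4]. Cai, Himmelmann and Ostermann [1] listed the 16 *pure* covers of the hexagon, in which no term is split, and ranked them by sampling. None of the weighted covers they tested beat the best pure one. They proposed weighted covers as a route to the whole region of monostationarity and asked for general rules for selecting a cover.

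Sampling shows how often a cover fails. In this article, we ask *by how much* it can fail. We define the *gap* of a cover as the largest factor by which a monostationary parameter can violate its inequality. A finite gap gives the certificate a converse, since any larger violation proves multistationarity. Our answers for dual phosphorylation are as follows.

| Certificate | Smallest possible gap |
|---|---|
| one pure cover | $\infty$ |
| one convex combination of pure covers, as tested in [1] | $2$ |
| one weighted cover | between $1.49$ and $3/2$ |
| $s$ weighted covers | $1+\varepsilon_s$ with $\varepsilon_s\asymp s^{-2/3}$ |

A nonnegative polynomial with one negative term always has a SONC decomposition, by Wang [8] and Murray, Chandrasekaran and Wierman [9]. Feliu, Ferrer and Telek [11] extend this to further supports, and Papp [10] computes optimal decompositions for numerical coefficients. These decompositions change with the coefficients. The gaps studied in [13, 14] concern polynomials that have no SONC decomposition at all. The loss measured here has a different cause: the cover is chosen before the coefficients are known. We are not aware of earlier bounds on it.

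Section 2 fixes the notation. After deriving a normal form in Section 3.1, we determine in Section 3.2 which circuits of the hexagon are needed. Section 3.3 treats single covers and gives a two-sided condition on the rate constants (Corollary 3.6). Sections 3.4 and 3.5 concern arbitrary supports, and Section 3.6 derives the rate $s^{-2/3}$.

## 2 Preliminaries

We use the notation of [1] where possible.

### 2.1 The Reaction Network

The dual phosphorylation network is

$$S_0+E \underset{\kappa_2}{\overset{\kappa_1}{\rightleftharpoons}} ES_0 \xrightarrow{\kappa_3} S_1+E \underset{\kappa_8}{\overset{\kappa_7}{\rightleftharpoons}} ES_1 \xrightarrow{\kappa_9} S_2+E,$$

$$S_2+F \underset{\kappa_{11}}{\overset{\kappa_{10}}{\rightleftharpoons}} FS_2 \xrightarrow{\kappa_{12}} S_1+F \underset{\kappa_5}{\overset{\kappa_4}{\rightleftharpoons}} FS_1 \xrightarrow{\kappa_6} S_0+F,$$

with mass-action kinetics. A vector $\kappa\in\mathbb R^{12}_{>0}$ *enables multistationarity* if there are at least two positive steady states for some total amounts of substrate and enzymes. Otherwise we call it *monostationary*. Put

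$$K_1=\frac{\kappa_2+\kappa_3}{\kappa_1},\quad K_2=\frac{\kappa_5+\kappa_6}{\kappa_4},\quad K_3=\frac{\kappa_8+\kappa_9}{\kappa_7},\quad K_4=\frac{\kappa_{11}+\kappa_{12}}{\kappa_{10}}.$$

Monostationarity depends only on $\eta=(K_1,K_2,K_3,K_4,\kappa_3,\kappa_6,\kappa_9,\kappa_{12})$, which ranges over all of $\mathbb R^8_{>0}$ [3].

### 2.2 Circuit Covers and Their Gaps

Let $V\subset\mathbb Z^n$ be finite, and let $m\notin V$ be a lattice point in the interior of $\operatorname{conv}(V)$. We consider

$$f(x)=\sum_{v\in V}c_vx^v-Dx^m,\qquad c\in\mathbb R^V_{>0},\quad x\in\mathbb R^n_{>0}.$$

This polynomial is nonnegative if and only if $D\le\Theta^*(c)$, where

$$\Theta^*(c)=\min_{x>0}\sum_{v}c_vx^{v-m}.$$

The sum is coercive in $\log x$ with positive definite Hessian. Its minimizer $x^*$ is therefore unique, and it depends analytically and semialgebraically on $c$. The *profile* of $c$ is the vector $q=q(c)$ with entries $q_v=c_v(x^*)^{v-m}/\Theta^*(c)$. It lies in the polytope

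$$\Lambda=\Big\{q\in\mathbb R^V_{\ge0}:\ \sum_v q_v=1,\ \sum_v q_v(v-m)=0\Big\}.$$

Every positive vector in $\Lambda$ is its own profile.

A *circuit* is the vertex set $C\subseteq V$ of a simplex with $m$ in its relative interior. Let $\lambda^C\in\mathbb R^V$ be the barycentric coordinates of $m$, extended by zero. These vectors are the vertices of $\Lambda$. We write $\lambda_*$ for their smallest nonzero entry. The *circuit number* [5] is

$$\Theta_C(c)=\prod_{v\in C}\big(c_v/\lambda^C_v\big)^{\lambda^C_v}.$$

It is continuous and concave on $\mathbb R^V_{\ge0}$, and $\Theta_C(q(c))=\Theta_C(c)/\Theta^*(c)$.

A *cover* $w$ consists of numbers $w_{C,v}\ge0$, for all circuits $C$ and all $v\in C$, such that $\sum_{C\ni v}w_{C,v}\le1$ for each $v$. Set

$$\gamma_C=\prod_{v\in C}w_{C,v}^{\lambda^C_v},\qquad \Theta_w(c)=\sum_C\gamma_C\,\Theta_C(c).$$

The cover *uses* $C$ if $\gamma_C>0$, and it *certifies* $f$ if $D\le\Theta_w(c)$. A *pure cover* is a partition of $V$ into circuits, taken with weights 1. Since no circuit contains another,

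$$\Theta_w(\lambda^C)=\gamma_C. \tag{1}$$

For a family of polynomials $f$ and a finite set $W$ of covers, we define

$$\operatorname{gap}(W)=\sup\ \frac{D}{\max_{w\in W}\Theta_w(c)},$$

where the supremum runs over the nonnegative members of the family with $D>0$. The weights are constants here, as in the experiments of [1].

The next lemma collects known tools. Part (a) rests on classical refinements of the AM–GM inequality; compare [17, 18]. Part (b) is the decomposition at the minimizer used in [8, 11, 12].

**Lemma 2.1.** *Let $q=q(c)$.*

*(a) For a cover $w$, put $z_{C,v}=w_{C,v}q_v/\lambda^C_v$ and $\mu_C=\prod_{v\in C}z_{C,v}^{\lambda^C_v}=\gamma_C\Theta_C(q)$. Let $o_C=\max_{v\in C}\sqrt{z_{C,v}}-\min_{v\in C}\sqrt{z_{C,v}}$. Then*

$$1-\Theta_w(q)=\sum_v\Big(1-\sum_{C\ni v}w_{C,v}\Big)q_v+\sum_Ce_C,\qquad\text{where }\ \lambda_*o_C^2\le e_C\le o_C^2 .$$

*In particular, $\Theta_w(c)\le\Theta^*(c)$.*

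*(b) Let $\mathcal S$ be a set of circuits. Some cover using only circuits from $\mathcal S$ satisfies $\Theta_w(c)=\Theta^*(c)$ if and only if $q$ is a convex combination $\sum_{C\in\mathcal S}\mu_C\lambda^C$. Every such combination has $\mu_C\le\Theta_C(c)/\Theta^*(c)$.*

*Proof.* (a) The identity holds with $e_C=\sum_v\lambda^C_vz_{C,v}-\mu_C$. Let $z_-$ and $z_+$ be the smallest and largest of the $z_{C,v}$.

Move weight $\lambda_*$ from each of $z_-$ and $z_+$ to $\sqrt{z_-z_+}$. This preserves the geometric mean and lowers the arithmetic mean by $\lambda_*o_C^2$, which proves the lower bound.

The upper bound is clear if $z_-=0$. Otherwise, average the inequalities $z_{C,v}+z_-z_+/z_{C,v}\le z_-+z_+$ and apply AM–GM. This gives $e_C\le z_-+z_+-\mu_C-z_-z_+/\mu_C\le o_C^2$.

(b) If $\Theta_w(q)=1$, then by (a) no weight is left over and $z_{C,v}=\mu_C$ throughout. Hence $q=\sum_C\mu_C\lambda^C$. Conversely, given such a combination, put $w_{C,v}=\mu_C\lambda^C_v/q_v$. Then $\gamma_C\Theta_C(q)=\mu_C$ and $\gamma_C\le 1$. ∎

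### 2.3 Monostationarity and the Hexagon

Let

$$a=\kappa_3\kappa_{12}-\kappa_6\kappa_9,\qquad b=(K_2+K_3)\kappa_3\kappa_{12}-(K_1+K_4)\kappa_6\kappa_9,\qquad M=K_1K_2K_3\kappa_3\kappa_6\kappa_{12}.$$

The polynomial studied in [1, 3] is

$$\begin{aligned}p_{\eta,H}={}&\big(K_1^2K_3\kappa_6^2\kappa_{12}+K_2\kappa_3a\,x_1^2x_3^2\big)\big(K_1K_3\kappa_6\kappa_{12}+K_2K_3\kappa_3\kappa_{12}x_1+K_2K_4\kappa_3\kappa_9x_1^2\big)+Mb\,x_1^2x_3\\&+K_1\kappa_6x_3\big(K_1K_3^2\kappa_6^2\kappa_{12}^2+2K_1K_2K_3\kappa_3\kappa_6\kappa_{12}^2x_1+2K_2K_3K_4\kappa_3^2\kappa_9\kappa_{12}x_1^3+K_2^2K_4\kappa_3^2\kappa_9^2x_1^4\big).\end{aligned}$$

The factorization in the first line is also visible in [4, Eq. (14)].

**Lemma 2.2** ([3, Prop. 2.11]). *If $a<0$, then $\eta$ enables multistationarity. If $a\ge0$, then $\eta$ is monostationary if and only if $p_{\eta,H}\ge0$ on $\mathbb R^2_{>0}$.*

From now on we assume $a>0$. Gaps for dual phosphorylation refer to the family of all $p_{\eta,H}$ with $a>0$ and $b<0$. We have $m=(2,1)$, and $V$ consists of

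$$\alpha_1=(0,0),\quad\alpha_2=(2,0),\quad\alpha_3=(4,1),\quad\alpha_4=(4,2),\quad\alpha_5=(2,2),\quad\alpha_6=(0,1),$$

$$\beta_1=(1,0),\quad\beta_2=(3,2),\quad\iota_1=(1,1),\quad\iota_2=(3,1).$$

As in [1], the pure covers are $\mathcal{CC}(1),\dots,\mathcal{CC}(16)$, and $\Theta(i)$ is the sum of the circuit numbers of $\mathcal{CC}(i)$.

## 3 Results

### 3.1 A Normal Form on the Hexagon

Put $N=\kappa_6\kappa_9\sqrt{K_1K_4}$ and

$$k=\sqrt{\frac{K_1}{K_4}},\quad l=\sqrt{\frac{K_3}{K_2}},\quad g=\sqrt{\frac{a}{\kappa_6\kappa_9}},\quad r=\sqrt{1+g^2},\quad h=gr\sqrt{\frac{K_2K_3}{K_1K_4}}.$$

Every positive quadruple $(k,l,g,h)$ occurs. Substitute

$$x_1=u\sqrt{\frac{K_1K_3\kappa_6\kappa_{12}}{K_2K_4\kappa_3\kappa_9}},\qquad x_3=\frac{y\sqrt{K_1K_4}}{gu}.$$

Then $p_{\eta,H}/(MNx_1^2x_3)$ becomes

$$ku^2+\frac1{ku^2}+2r\Big(lu+\frac1{lu}\Big)+\Big(y+\frac1y\Big)\Big(gu+h+\frac gu\Big)-D, \tag{2}$$

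where

$$D=-\frac bN=k+\frac1k-\frac{rh}{g}\Big(l+\frac1l\Big). \tag{3}$$

Such a rescaling multiplies $D$, $\Theta^*$ and all circuit numbers by one common factor and preserves the profile. We therefore compute all of them from (2).

The minimum of (2) is attained at $y=1$ and at a value of $u$ that depends only on $(k,l,g)$. At this value, define

$$X=\big(ku^2,\ rlu,\ gu\big),\qquad Y=\Big(\frac1{ku^2},\ \frac r{lu},\ \frac gu\Big).$$

The positive terms at the minimum are listed below.

| point $v$ | $\alpha_3$ | $\iota_2$ | $\alpha_2,\alpha_4$ | $\alpha_6$ | $\iota_1$ | $\alpha_1,\alpha_5$ | $\beta_1,\beta_2$ |
|---|---|---|---|---|---|---|---|
| exponent of $(u,y)$ | $(2,0)$ | $(1,0)$ | $(1,\mp1)$ | $(-2,0)$ | $(-1,0)$ | $(-1,\mp1)$ | $(0,\mp1)$ |
| $\Theta^*q_v$ | $X_1$ | $2X_2$ | $X_3$ | $Y_1$ | $2Y_2$ | $Y_3$ | $h$ |

Exchanging $K_1\leftrightarrow K_4$ and $K_2\leftrightarrow K_3$ swaps $X$ and $Y$ and preserves $h$, $D$ and $\Theta^*$. We call this the *mirror symmetry*. We call $\eta$ *critical* if $D=\Theta^*$. Critical parameters are monostationary and have $b<0$.

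**Lemma 3.1.** *(a) We have*

$$X_1+X_2+X_3=Y_1+Y_2+Y_3=:S,\qquad X_2Y_2=X_1Y_1+X_3Y_3. \tag{4}$$

*Up to a common positive factor, every positive triple $(X,Y,h)$ satisfying (4) comes from some $\eta$.*

*(b) We have $X_i+Y_i<S$ for $i=1,2,3$. The number $\delta=S-X_2-Y_2$ satisfies $0<\delta<\max(X_3,Y_3)$.*

*(c) We have $\Theta^*=T+2h$ with $T=4S-X_1-Y_1$. The parameter $\eta$ is critical if and only if*

$$h=h^*:=\frac{\delta(X_3+Y_3)-4X_3Y_3}{X_3+Y_3-\delta}. \tag{5}$$

*Proof.* (a) The first equation says that the $u$-derivative of (2) vanishes. The second is $r^2=1+g^2$. Conversely, scale the triple so that $X_1Y_1=1$, and recover the parameters from

$$u^2=\frac{X_3}{Y_3},\qquad g^2=\frac{X_3Y_3}{X_1Y_1},\qquad k^2u^4=\frac{X_1}{Y_1},\qquad l^2u^2=\frac{X_2}{Y_2}. \tag{6}$$

(b) By (4), each product $X_iY_i$ is at most the sum of the other two. Hence $X_iY_i<(S-X_i)(S-Y_i)$, which means $X_i+Y_i<S$. Moreover,

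$$S\delta=(S-X_2)(S-Y_2)-X_2Y_2=X_1Y_3+X_3Y_1<S\max(X_3,Y_3).$$

(c) The formula for $\Theta^*$ follows from the table. By (3),

$$X_3Y_3D=X_1Y_3^2+Y_1X_3^2-h(X_2Y_3+X_3Y_2).$$

The expression for $S\delta$ gives

$$X_1Y_3^2+Y_1X_3^2=S\delta(X_3+Y_3)-(X_1+Y_1)X_3Y_3,$$

$$X_2Y_3+X_3Y_2+2X_3Y_3=S(X_3+Y_3-\delta).$$

Therefore $X_3Y_3(\Theta^*-D)=S(X_3+Y_3-\delta)(h-h^*)$. ∎

### 3.2 Classification of the Necessary Circuits

We group the points with positive and negative $u$-exponent as

$$R_1=\{\alpha_3\},\quad R_2=\{\iota_2\},\quad R_3=\{\alpha_2,\alpha_4\},\qquad L_1=\{\alpha_6\},\quad L_2=\{\iota_1\},\quad L_3=\{\alpha_1,\alpha_5\}.$$

We call the four points of $R_3\cup L_3$ *corners*. The exponents in the table show that there are 21 circuits:

- the eight sets $C_{ij}=R_i\cup L_j$ with $(i,j)\ne(3,3)$;
- the diagonals $\{\alpha_1,\alpha_4\}$ and $\{\alpha_2,\alpha_5\}$;
- the segment $C_0=\{\beta_1,\beta_2\}$;
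- the triangles $\{\alpha_1,\alpha_2,\beta_2\}$ and $\{\alpha_4,\alpha_5,\beta_1\}$;
- eight triangles formed by a point $\beta_i$, a corner in the opposite row, and a point of the middle row on the other side from that corner.

The vector $\lambda^{C_{ij}}$ is proportional to the vector $n^{ij}$ with entry 2 at the $\iota$-points of $C_{ij}$ and entry 1 at its $\alpha$-points. Writing $\Theta_{ij}=\Theta_{C_{ij}}$, we have $\Theta_{C_0}=2h$ and

$$\begin{aligned}\Theta_{12}&=3(kr^2/l^2)^{1/3},&\Theta_{23}&=4(grl)^{1/2},&\Theta_{31}&=3(g^2/k)^{1/3},\\ \Theta_{21}&=3(r^2l^2/k)^{1/3},&\Theta_{32}&=4(gr/l)^{1/2},&\Theta_{13}&=3(g^2k)^{1/3}.\end{aligned} \tag{7}$$

Comparison with the inequalities in [1, Thm. 3.2] identifies

$$\mathcal{CC}(10)=\{C_0,C_{12},C_{23},C_{31}\},\qquad \mathcal{CC}(12)=\{C_0,C_{21},C_{32},C_{13}\}.$$

Let $\mathcal S_7$ be the set of these seven circuits. In the following theorem the weights may depend on $\eta$.

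**Theorem 3.2.** *For every $\eta$ with $a>0$, some cover using only circuits from $\mathcal S_7$ satisfies $\Theta_w=\Theta^*$. Conversely, for each $C\in\mathcal S_7$ there is a monostationary $\eta$ such that every cover certifying $\eta$ uses $C$.*

*Proof.* We look for numbers $f_{ij}\ge0$, $i\ne j$, with row sums $X_i$ and column sums $Y_j$. By the supply–demand theorem [19], they exist if the supply of every set of rows is at most the demand of the columns available to it. Two rows together reach all columns. For one row, the condition is $X_i\le S-Y_i$, which holds by Lemma 3.1(b). Thus

$$\Theta^*q=2h\lambda^{C_0}+\sum_{i\ne j}f_{ij}n^{ij},$$

and Lemma 2.1(b) proves the first claim.

For the converse, we separate suitable profiles from the other circuits by linear forms. For $z\in\mathbb R^V$, let $\mathsf R_i(z)$ and $\mathsf L_j(z)$ be the sums of the $z_v$ over $R_i$ and $L_j$, weighted by the absolute value of the $u$-exponent. Let $\mathsf B(z)=z_{\beta_1}+z_{\beta_2}$. On $\Lambda$ we have $\sum_i\mathsf R_i=\sum_j\mathsf L_j$. For $i\ne j$, define

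$$\phi_{ij}=\mathsf R_i-\sum_{j'\ne j}\mathsf L_{j'}-\mathsf B,\qquad \phi_0=\mathsf B-\mathsf R_3-\mathsf L_3.$$

A circuit avoiding $C_0$ lies in a single set $R_{i'}\cup L_{j'}$ and has $\mathsf R_{i'}=\mathsf L_{j'}$. For a triangle meeting $C_0$, we have $\mathsf B=\mathsf R_3+\mathsf L_3$. Its left or its right part is a single corner, so $\sum_i\mathsf R_i\le\mathsf B$. It follows that $\phi_{ij}(\lambda^C)\le0$ for all $C\ne C_{ij}$, and $\phi_0(\lambda^C)\le0$ for all $C\ne C_0$. On the other hand,

$$\phi_{ij}(\Theta^*q)=2(X_i+Y_j-S-h),\qquad \phi_0(\Theta^*q)=2(h-X_3-Y_3).$$

Each row of Table 1 satisfies (4) and (5), so it defines a critical parameter.

**Table 1.** Three critical parameters, up to scaling.

| $X$ | $Y$ | $S$ | $\delta$ | $h$ | forms that are positive |
|---|---|---|---|---|---|
| $(5,8,1)$ | $(1,2,11)$ | 14 | 4 | $1/2$ | $\phi_{13},\ \phi_{23}$ |
| $(11,2,1)$ | $(1,8,5)$ | 14 | 4 | $2$ | $\phi_{12}$ |
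| $(17,2,1)$ | $(1,12,7)$ | 20 | 6 | $10$ | $\phi_0$ |

A cover certifying a critical parameter has $\Theta_w=\Theta^*$. By Lemma 2.1(b), it must use the circuits indicated in the last column. The mirror images of the rows handle $C_{31}$, $C_{32}$ and $C_{21}$. ∎

Since all $\gamma_C\le1$, the theorem gives

$$T\le\sum_{i\ne j}\Theta_{ij},\qquad\text{and hence}\qquad \Theta^*\le\Theta(10)+\Theta(12). \tag{8}$$

### 3.3 The Best Single Cover

A *mixture* is a convex combination of pure covers. Its bound has the form $\sum_it_i\Theta(i)$. The homotopies sampled in [1, §3.6] consist of mixtures.

We define a cover $w^\circ$ that is not a mixture. It uses $C_0$, the segments $C_{12},C_{21}$ and the triangles $C_{23},C_{32}$. Each of $\iota_1,\iota_2$ gives weight $5/9$ to its segment and $4/9$ to its triangle. Every other point lies in exactly one of these five circuits and gives it weight 1.

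**Theorem 3.3.** *For dual phosphorylation, the following hold.*

*(a) Every pure cover has infinite gap.*

*(b) Every mixture has gap at least 2, with equality for the midpoint of $\mathcal{CC}(10)$ and $\mathcal{CC}(12)$.*

*(c) Every cover has gap larger than $1.49$, and $w^\circ$ has gap $3/2$.*

The upper bound in (c) needs two lemmas. Put $\Xi=\Theta_{12}+\Theta_{21}+\Theta_{23}+\Theta_{32}$. The first lemma shows that, at critical parameters, $C_0$ compensates for the two circuits of $\mathcal S_7$ that $w^\circ$ omits.

**Lemma 3.4.** *If $\eta$ is critical, then $T\le h+\Xi$.*

*Proof.* In terms of $X$ and $Y$,

$$\Xi=3(X_1Y_2^2)^{1/3}+3(Y_1X_2^2)^{1/3}+4\sqrt{X_2Y_3}+4\sqrt{X_3Y_2}.$$

The claim and the relations (4), (5) are homogeneous and mirror symmetric. We may thus assume $X_3\le Y_3=1$. Then $0<\delta<1$, and $h^*>0$ gives $\delta>(4-\delta)X_3>3X_3$. Put $\sigma=\sqrt{1-\delta}$. The definition of $\delta$ yields

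$$X_2=Y_1+\sigma^2,\qquad X_1=Y_2+\delta-X_3\ge Y_2+2X_3,$$

$$T=3Y_1+3Y_2+3+\sigma^2+X_3.$$

The quadratic relation in (4) becomes $\sigma^2Y_2=(X_1-Y_2)Y_1+X_3$. Hence $Y_2\ge X_3/\sigma^2\ge X_3$, and so

$$X_1Y_2^2\ge(Y_2+2X_3)Y_2^2\ge(Y_2+X_3/3)^3.$$

The four terms of $\Xi$ are therefore at least $3Y_2+X_3$, $3Y_1$, $4\sigma$ and $4X_3/\sigma$, respectively. With $\omega=\sigma^2+X_3$, these bounds and (5) give

$$T-\Xi\le3+\sigma^2-\frac{4\omega}\sigma,\qquad h=\frac{(1+\sigma^2)^2}{\omega}-3-\sigma^2.$$

Writing $t=\sqrt\sigma\in(0,1)$ and applying AM–GM, we obtain

$$h+\Xi-T\ \ge\ \frac{4(1+\sigma^2)}{\sqrt\sigma}-6-2\sigma^2=\frac2t(1-t)^2(2+t-t^3)\ \ge\ 0.\qquad∎$$

The second lemma lets us move a parameter to a critical one.

**Lemma 3.5.** *Assume $K_1\ge K_4$ and $D\ge3$. Let $\Psi$ be either $\Theta^*$ or a fixed nonzero nonnegative combination of the circuit numbers of $\mathcal S_7$. Multiplying $K_1$ by $\tau\ge1$ multiplies $D/\Psi$ by at least $\tau^{4/21}$.*

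*Proof.* By (3), $k+1/k>3$, so $K_1>6K_4$. Thus $K_1\kappa_6\kappa_9\ge\frac67(-b)$, and $-b=ND$ grows by a factor of at least $1+\frac67(\tau-1)\ge\tau^{6/7}$.

For $C\in\mathcal S_7$, the exponent of $K_1$ in $N\Theta_C$ is one of $0,\frac13,\frac12,\frac23$. Hence $N\Psi$ grows by a factor of at most $\tau^{2/3}$. This includes the case $\Psi=\Theta^*$, which by Theorem 3.2 is a maximum of such combinations. Finally, $\frac67-\frac23=\frac4{21}$. ∎

*Proof of Theorem 3.3. Upper bounds.* The midpoint of $\mathcal{CC}(10)$ and $\mathcal{CC}(12)$ has gap at most 2 by (8).

For $w^\circ$, we have $(4/9)^{1/2}=2/3$ and $(5/9)^{2/3}>2/3$. Therefore

$$\Theta_{w^\circ}\ge\tfrac23\Psi,\qquad\text{where }\Psi=3h+\Xi.$$

We claim that every monostationary parameter satisfies $D\le\Psi$. Suppose instead that $\Psi<D\le\Theta^*$. By (7), $\Theta_{12}+\Theta_{21}\ge6$, so $D>6$. By the mirror symmetry, we may assume $K_1\ge K_4$.

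As $K_1$ increases, Lemma 3.5 shows that $D/\Theta^*$ tends to infinity while $D>\Psi$ remains true. By continuity, we reach a critical parameter with $T+2h=D>3h+\Xi$. This contradicts Lemma 3.4. Hence $\operatorname{gap}(w^\circ)\le3/2$.

*Lower bounds.* Fix $g=1$. By (3), the critical value of $h$ is

$$h^*=\frac{k+1/k-T}{2+\sqrt2\,(l+1/l)}.$$

Let $t\to\infty$ along the following two curves. The estimates come from (7) and (8).

| $(k,l)$ | largest circuit number in (7) | the other five | $h^*$ |
|---|---|---|---|
| $(t^2,t^{-1})$ | $\Theta_{12}\asymp t^{4/3}$ | $O(t^{2/3})$ | $\asymp t$ |
| $(t^{-1},t^{-1})$ | $\Theta_{32}\asymp t^{1/2}$ | $O(t^{1/3})$ | $\asymp1$ |

In both cases $h^*>0$ for large $t$, so the choice $h=h^*$ gives critical parameters. Write their profiles as $\sum_{C\in\mathcal S_7}\mu_C\lambda^C$. We have $\mu_C\le\Theta_C/\Theta^*$, and $\Theta^*$ is at least the largest circuit number. The profiles therefore converge to $\lambda^{C_{12}}$ and $\lambda^{C_{32}}$, respectively. By (1), a cover with gap at most $\Gamma<\infty$ satisfies

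$$\gamma_{C_{12}}\ge1/\Gamma,\qquad\gamma_{C_{32}}\ge1/\Gamma. \tag{9}$$

These two circuits share the point $\iota_1$. A pure cover omits one of them, which proves (a). A mixture has $\gamma_{C_{12}}+\gamma_{C_{32}}\le1$, which proves (b).

The barycentric coordinates of $\iota_1$ in the two circuits are $2/3$ and $1/2$. Thus (9) forces $\Gamma^{-3/2}+\Gamma^{-2}\le1$ for every cover. At $\Gamma=1.49$, the left side exceeds $0.5497+0.4504>1$. Finally, $w^\circ$ has $\gamma_{C_{32}}=2/3$, so its gap is exactly $3/2$. ∎

Multiplying $\Psi$ by $N$ returns us to the rate constants.

**Corollary 3.6.** *Assume $a>0$, and put*

$$\begin{aligned}G(\eta)={}&3\,(K_2K_3\kappa_3\kappa_{12}a)^{1/2}+3\,(K_1K_4\kappa_3\kappa_6^2\kappa_9^2\kappa_{12})^{1/3}\Big[\Big(\frac{K_1K_2}{K_3}\Big)^{1/3}+\Big(\frac{K_3K_4}{K_2}\Big)^{1/3}\Big]\\&+4\,(K_1^2K_4^2\kappa_3\kappa_6^2\kappa_9^2\kappa_{12}a)^{1/4}\Big[\Big(\frac{K_2}{K_3}\Big)^{1/4}+\Big(\frac{K_3}{K_2}\Big)^{1/4}\Big].\end{aligned}$$

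*If $-b\le\frac23G(\eta)$, then $\eta$ is monostationary. If $-b>G(\eta)$, then $\eta$ enables multistationarity.*

**Example 3.7.** The best cover in the experiments of [1] is $\mathcal{CC}(15)$, with $\Theta(15)=4g+2h+\Theta_{12}+\Theta_{21}$. Along the second curve above, $D/\Theta(15)$ grows only like $(K_4/K_1)^{1/12}$. Large violations thus require parameters that uniform sampling rarely produces.

The normal form also decides the inclusion of $\mathcal{CC}(3)$ in $\mathcal{CC}(15)$ suspected in [1, §3.4]. The cover $\mathcal{CC}(3)$ consists of $\{\alpha_1,\alpha_2,\beta_2\}$, $\{\alpha_4,\alpha_5,\beta_1\}$, $C_{11}$ and $C_{22}$. For $k=l^2$ and $h=2g$,

$$\Theta(3)=8g+2+4r>8g+6r^{2/3}=\Theta(15).$$

As $l$ varies, $D=l^2+l^{-2}-2r(l+1/l)$ takes every positive value, including values strictly between these two. Hence $\mathcal{CC}(3)$ certifies an open set of parameters that $\mathcal{CC}(15)$ misses, and the inclusion is false.

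### 3.4 The Best Cover for Independent Coefficients

We now return to an arbitrary pair $(V,m)$ and let $c$ and $D$ vary freely. The circuits form a hypergraph on $V$. We define its *spectral radius* as

$$\rho=\max\Big\{\sum_C\Theta_C(c):\ c\ge0,\ \sum_vc_v=1\Big\}.$$

This is a concave maximization problem with no symbolic data. If $m$ is the barycenter of every circuit and all circuits have the same size, $\rho$ is the usual spectral radius of a uniform hypergraph. In that case the weights below are the normal labelings of Lu and Man [15], whose argument we adapt.

**Theorem 3.8.** *For the family of all $(c,D)$, a cover has gap $\max_C1/\gamma_C$, and the smallest possible gap is $\rho$. If the circuit hypergraph is connected, every maximizer $c^\circ$ is positive, and the unique optimal cover is*

$$w_{C,v}=\frac{\lambda^C_v\,\Theta_C(c^\circ)}{\rho\,c^\circ_v}.$$

*It certifies $f$ exactly when $D\le\rho^{-1}\sum_C\Theta_C(c)$.*

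*Proof.* The reciprocal of the gap is the minimum of the concave function $\Theta_w$ on $\Lambda$. By (1), this is $\min_C\gamma_C$. By AM–GM,

$$\rho\min_C\gamma_C\le\Theta_w(c^\circ)\le\sum_C\sum_{v\in C}w_{C,v}c^\circ_v\le1, \tag{10}$$

so every gap is at least $\rho$.

Suppose the hypergraph is connected and $c^\circ$ has a zero entry. Then some circuit contains both zero and nonzero entries. Replace $c^\circ$ by $(1-t)c^\circ+t\mathbf 1/|V|$. The number of this circuit rises from 0 to order $t^\theta$ with $\theta<1$, while the others lose $O(t)$. This contradicts maximality.

Thus $c^\circ>0$, and the Lagrange conditions read $\sum_{C\ni v}\lambda^C_v\Theta_C(c^\circ)=\rho c^\circ_v$. The stated weights therefore form a cover, and substitution gives $\gamma_C=1/\rho$ for all $C$. Any optimal cover attains equality throughout (10), which forces these weights.

In the disconnected case, apply the construction to each component. By homogeneity, $\rho$ is the largest of their spectral radii. ∎

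**Example 3.9.** Each point of the hexagon lies in at most six circuits, so the weights $1/6$ show $\rho\le6$. At $c=\mathbf 1/10$, each of the 7 segments contributes more than $0.18$ and each of the 14 triangles more than $0.28$, so $\rho>5$. The much smaller gap in Theorem 3.3 is due to the relations that the network imposes on the coefficients.

### 3.5 Several Covers

Let $\mathcal F\subseteq\mathbb R^V_{>0}$ be a nonempty semialgebraic set, and consider all $(c,D)$ with $c\in\mathcal F$. Write $\operatorname{gap}_s$ for the infimum of $\operatorname{gap}(W)$ over sets $W$ of at most $s$ covers. A cover that splits into disjoint blocks stays exact when the blocks are rescaled separately. The relevant dimension of $\mathcal F$ has to discount such directions.

A set $B\subseteq V$ is *balanced* for $q\in\Lambda$ if $\sum_{v\in B}q_v(v-m)=0$. A partition $\pi$ of $V$ is balanced if all its blocks are. For positive $q$, define

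$$\nu_\pi(q)_v=\frac{q_v}{q(B)}\quad\text{for }v\in B\in\pi,\qquad\text{where } q(B)=\sum_{v\in B}q_v.$$

Partition the set of profiles $q(\mathcal F)$ into finitely many semialgebraic smooth manifolds $Z$, such that the balanced sets and the ranks of all maps $\nu_\pi|_Z$ are constant on each $Z$. To obtain such a partition, separate the profiles by their balanced sets and decompose each part into connected Nash manifolds [20]. Then repeat on the lower-dimensional loci where a rank drops. We call

$$d=\max_Z\ \min_{\pi\text{ balanced on }Z}\ \operatorname{rank}(\nu_\pi|_Z)$$

the *cover dimension* of $\mathcal F$.

**Theorem 3.10.** *If $d=0$, some finite set of covers has gap 1. If $d\ge1$, then $\operatorname{gap}_s-1\asymp s^{-2/d}$, with constants depending only on $V$, $m$ and $\mathcal F$.*

In particular, $d$ does not depend on the chosen partition. The rate is analogous to that for approximating convex bodies by polytopes [16]. The proof uses one lemma for each direction. Square roots of vectors are taken entrywise.

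**Lemma 3.11.** *Let $q'\in\Lambda$ be positive, and let $\pi$ be balanced for $q'$. There is a cover $w$ such that every positive $q\in\Lambda$ satisfies*

$$1-\Theta_w(q)\le\frac2{\lambda_*}\Big\|\sqrt{\nu_\pi(q)}-\sqrt{\nu_\pi(q')}\Big\|^2 .$$

*Proof.* The normalized restriction of $q'$ to each block lies in $\Lambda$. Hence $q'=\sum_C\mu'_C\lambda^C$ with $\mu'_C\ge0$, where each circuit that occurs lies within one block. Take $w_{C,v}=\mu'_C\lambda^C_v/q'_v$. This cover leaves no weight over, and $z_{C,v}=\mu'_Cq_v/q'_v$. For $C\subseteq B\in\pi$,

$$o_C^2\le2\mu'_C\sum_{v\in C}\Big(\sqrt{q_v/q'_v}-\sqrt{q(B)/q'(B)}\Big)^2.$$

Since $\sum_{C\ni v}\mu'_C\le q'_v/\lambda_*$, Lemma 2.1(a) gives

$$1-\Theta_w(q)\le\frac2{\lambda_*}\sum_{B\in\pi}q(B)\sum_{v\in B}\Big(\sqrt{\nu_\pi(q)_v}-\sqrt{\nu_\pi(q')_v}\Big)^2.$$

The claim follows from $q(B)\le1$. ∎

**Lemma 3.12.** *Let $\mathcal Q\subset\Lambda$ be a compact set of positive vectors that all have the same balanced sets. There is $\varepsilon_0>0$ with the following property. For every cover $w$ and every $0<\varepsilon\le\varepsilon_0$, there is a balanced partition $\pi$ such that any two points $q,q'$ of*

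$$E=\{q\in\mathcal Q:\Theta_w(q)\ge1-\varepsilon\}$$

*satisfy*

$$q_v/q_{v'}=\big(1+O(\sqrt\varepsilon)\big)\,q'_v/q'_{v'}$$

*whenever $v,v'$ lie in the same block. The implied constant does not depend on $w$.*

*Proof.* Choose $\theta>0$ such that, on $\mathcal Q$, all $q_v\ge\theta$ and $\|\sum_{v\in B}q_v(v-m)\|\ge\theta$ for every unbalanced set $B$.

Let $q\in E$. By Lemma 2.1(a), $o_C=O(\sqrt\varepsilon)$, and the leftover weight contributes at most $\varepsilon$. The numbers $z_{C,v}$ are at most $1/\lambda_*$, and $\mu_C(q)$ lies between the smallest and the largest of them. Hence

$$w_{C,v}q_v=\lambda^C_v\mu_C(q)+O(\sqrt\varepsilon),\qquad q=\sum_C\mu_C(q)\lambda^C+O(\sqrt\varepsilon). \tag{11}$$

We may assume that $E$ contains a point $q^0$. Call $C$ *heavy* if $\mu_C(q^0)\ge\tau$, where $\tau>0$ is chosen below. Let $\pi$ be the partition of $V$ into the connected components of the heavy circuits, with the remaining points as singletons.

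A heavy circuit lies either inside or outside any given block $B$. So (11) yields

$$\Big\|\sum_{v\in B}q^0_v(v-m)\Big\|=O(\tau+\sqrt\varepsilon).$$

Fix $\tau$ and $\varepsilon_0$, independently of $w$, so that this is less than $\theta$. Then $\pi$ is balanced.

Every $q\in E$ satisfies $q\ge\theta q^0$ entrywise, so $\mu_C(q)\ge\theta\tau$ for heavy $C$. After decreasing $\varepsilon_0$, (11) gives

$$\frac{q_v}{q_{v'}}=\big(1+O(\sqrt\varepsilon)\big)\frac{\lambda^C_v\,w_{C,v'}}{\lambda^C_{v'}\,w_{C,v}}$$

for $v,v'$ in a heavy circuit $C$. The last fraction does not depend on $q$. Two points of one block are joined by a chain of at most $|V|$ heavy circuits, and the claim follows. ∎

*Proof of Theorem 3.10.* For each $Z$, choose a balanced $\pi$ of least rank. Then $\sqrt{\nu_\pi(Z)}$ is a bounded semialgebraic set of dimension at most $d$. If $d=0$, it is finite, and Lemma 3.11 supplies finitely many covers with gap 1.

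Let $d\ge1$. A bounded semialgebraic set of dimension at most $d$ can be covered by $O(\varepsilon^{-d/2})$ balls of radius $\sqrt\varepsilon\le1$ with centers in the set [21, Ch. 5]. Apply Lemma 3.11 to a preimage of each center. This gives $O(\varepsilon^{-d/2})$ covers with gap $1+O(\varepsilon)$ for small $\varepsilon$. For bounded $s$, the gap is at most $\rho$ by Theorem 3.8.

For the lower bound, take a manifold $Z$ on which every balanced partition has rank at least $d$. Let $\mathcal Q\subset Z$ be a small closed coordinate ball. By Lemma 3.12, the set $E$ of any cover is mapped to a set of diameter $O(\sqrt\varepsilon)$ by $\nu_\pi$ for some balanced $\pi$. By the constant rank theorem, $E$ has measure $O(\varepsilon^{d/2})$ in $Z$. If $s$ covers have gap at most $1+\varepsilon$, their sets $E$ exhaust $\mathcal Q$. Hence either $\varepsilon>\varepsilon_0$, or $s\varepsilon^{d/2}$ is bounded below by a positive constant. ∎

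**Example 3.13.** Let $\mathcal F=\mathbb R^V_{>0}$, and suppose the circuit hypergraph is connected. A set that is balanced on an open part of $\Lambda$ is balanced for every $\lambda^C$. It therefore contains or avoids each circuit, so it equals $\emptyset$ or $V$. Thus $d=\dim\Lambda=|V|-n-1$. For the hexagon with independent coefficients, $d=7$.

### 3.6 Several Covers in Dual Phosphorylation

The experiments in [1] draw $\kappa$ uniformly from a cube. We say that a set of covers *misses* $\kappa$ if $a>0$, $b<0$ and $\kappa$ is monostationary, but none of the covers certifies it. Let $\operatorname{miss}_s$ be the infimum, over sets of at most $s$ covers, of the volume of the missed points in $(0,1)^{12}$.

**Theorem 3.14.** *For dual phosphorylation,*

$$\operatorname{gap}_s-1\asymp s^{-2/3}\qquad\text{and}\qquad\operatorname{miss}_s\asymp s^{-2/3}.$$

*In particular, every finite set of covers misses a set of positive volume.*

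*Proof. Upper bounds.* The partition $\pi_0=\{C_0,V\setminus C_0\}$ is balanced for every $\eta$, and $\nu_{\pi_0}(q)$ depends only on $(k,l,g)$. So the coefficient vectors of (2) have cover dimension at most 3. Theorem 3.10 provides $s$ covers with $\max_w\Theta_w\ge(1-\varepsilon)\Theta^*$ for all $\eta$, where $\varepsilon=O(s^{-2/3})$. We may assume that $s$ is large enough for $\varepsilon\le1/2$. This bounds the gap.

A missed point satisfies $1-\varepsilon<D/\Theta^*\le1$. Since $C_{12}$ and $C_{21}$ are disjoint, $\Theta^*\ge\Theta_{12}+\Theta_{21}\ge6$, and hence $D\ge3$.

Fix all rate constants except $\kappa_1$. Let $\kappa_1'<\kappa_1$ give two missed points with $K_1\ge K_4$. Lemma 3.5 yields $(\kappa_1/\kappa'_1)^{4/21}\le1/(1-\varepsilon)$, so

$$\kappa_1-\kappa'_1\le1-(1-\varepsilon)^{21/4}\le\tfrac{21}4\varepsilon.$$

By Fubini's theorem, the missed points with $K_1\ge K_4$ have volume at most $21\varepsilon/4$. The mirror argument with $\kappa_{10}$ handles $K_4\ge K_1$.

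*Lower bounds.* We first show that $\pi_0$ and $\{V\}$ are generically the only balanced partitions. The $u$-component of the balance condition for a set $B$ has the form

$$\sum_iA_iX_i=\sum_jA'_jY_j,$$

where $A_i=2|B\cap R_i|/|R_i|$ and $A'_j=2|B\cap L_j|/|L_j|$.

In Table 1, the three vectors $X+Y$ are linearly independent, and the three vectors $X-Y$ span a plane. So the pairs $(X,Y)$ from the table and their mirror images span the hyperplane $\sum X_i=\sum Y_j$. The balance equation therefore holds for all $(k,l,g)$ only if its six coefficients agree. As $A_1\in\{0,2\}$, this means that $B$ contains all or none of $V\setminus C_0$. The $y$-component then forces $B$ to contain all or none of $C_0$.

Since $X$ and $Y$ are analytic in $(k,l,g)$, there is a dense open set of triples for which $\pi_0$ and $\{V\}$ are the only balanced partitions, whatever the value of $h$. The condition $h^*>0$ is open, and it can be satisfied by Table 1. Choose a closed ball $Q$ of triples with both properties.

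For a fixed triple in $Q$, the ratio $\vartheta=D/\Theta^*$ has negative derivative in $h$. It equals 1 at $h^*$ and is negative for large $h$. Hence $(k,l,g,\vartheta)$ are smooth coordinates, and we may consider the compact set $Q\times[\frac12,1]$.

Apply Lemma 3.12 to the profiles of this set. Both balanced partitions have $V\setminus C_0$ inside one block. By (6), the ratios of these eight entries determine $(k,l,g)$ smoothly. For any cover $w$, the points with $\Theta_w(q)\ge1-\varepsilon$ therefore project to a subset of $Q$ of diameter $O(\sqrt\varepsilon)$ and volume $O(\varepsilon^{3/2})$.

Given $s$ covers, take $\varepsilon=\varepsilon_1s^{-2/3}$ with a small constant $\varepsilon_1>0$. The $s$ projections then fill at most half of $Q$. Over each remaining triple, all $s$ covers satisfy $\Theta_w<(1-\varepsilon)\Theta^*$. Setting $\vartheta=1$ shows that the gap exceeds $1+\varepsilon$. Moreover, all points over these triples with $1-\varepsilon\le\vartheta\le1$ are missed. They form a set of volume at least $\varepsilon\operatorname{vol}(Q)/2$ in these coordinates.

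Finally, $\kappa\mapsto(k,l,g,h)$ is a submersion on $\{\kappa\in(0,1)^{12}:a>0\}$. It is onto $\mathbb R^4_{>0}$, because it is invariant under scaling of $\kappa$. Over a fixed compact set, the volume of a preimage is therefore at least a constant times the volume of the set. Hence the missed volume is at least a constant times $s^{-2/3}$. ∎

## 4 Conclusion

The worst case ranks circuit covers differently from sampling. The cover $\mathcal{CC}(15)$ performs best on uniform samples, but like every pure cover it has infinite gap. The circuits that are needed are those of $\mathcal{CC}(10)$ and $\mathcal{CC}(12)$. Five of them, with two split coefficients, give an inequality that is necessary up to the factor $3/2$. Further covers reduce the error at the rate $s^{-2/3}$, so an exact description by finitely many covers requires weights that vary with the rate constants.

We have not determined the exact optimal gap of a single cover, which lies between $1.49$ and $1.5$. It also remains open which single cover misses the least volume. Theorems 3.8 and 3.10 apply to any network whose multistationarity is governed by a polynomial with one interior negative term. For the $n$-site networks of [4], several negative terms compete for the same positive ones, and extending the results to that setting is a natural next step.
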